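# How Much Can a Cohort Personalise? A Water-Filling Law for Hierarchical Bayesian Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical Bayesian federated algorithm FedHB, the server refits a Normal-Inverse-Wishart posterior at every round, using only the $k$ clients sampled in that round. We ask in which directions the learned prior still allows clients to personalise after many rounds, and answer this for a large population of linear-Gaussian clients. Let $\tau_1\ge\dots\ge\tau_d$ be the principal variances of the true client parameters, and let $\omega$ solve $\sum_j(1-\omega/\tau_j)_+=k$. For all sufficiently large local sample sizes, personalisation survives exactly in the directions with $\tau_j>\omega$, and the learned prior variance vanishes in all others. For example, exactly $2k$ directions survive when $\tau_j=1/j$. The resulting personalisation error cannot be removed by giving clients more data, although the model is well specified and local inference is exact. We also give explicit survival and collapse conditions at every sample size, and show that a diagonal covariance removes the competition between directions.

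## 1 Introduction

Personalised Federated Learning (FL) must decide what clients share and what each may adapt. A hierarchical Bayesian model learns this division from data. Client parameters are drawn from a common Gaussian, whose covariance determines how far a client can move from the global model in each direction.

FedHB (Kim and Hospedales, 2025) fits such a model by alternating client and server variational updates. When only $k$ of the $N$ clients take part in a round, their Algorithm 1 multiplies the cohort's contribution by $N/k$ and solves the resulting server problem. The reweighted objective is unbiased for the full one. Its minimiser, however, becomes the prior of the next cohort, so errors can compound. This raises our question: **which directions of personalisation can a cohort of size $k$ sustain?**

A cohort's scatter matrix has rank at most $k-1$, so the learned covariance cannot be accurate when $d\gg k$. This does not settle the question. The scatter points in new directions at every round, and clients also report their posterior uncertainty, so every iterate has full rank. One might expect all directions to be sustained, or else $k-1$ of them.

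Neither guess is right in general. The directions compete, and the algorithm ends up performing an exact principal component truncation at a level given by water-filling. The reason is that the learned precision performs a reflected random walk on the positive definite cone, and the total reflecting force has a budget proportional to $k$.

## 2 Related Work and Our Contributions

### 2.1 Related Work

**Hierarchical Bayesian FL.** Learned population priors also appear in Louizos et al. (2021), Kotelevskii et al. (2022) and Ozkara et al. (2024). The last of these notes that a learned scalar variance can vanish, and prevents this with a hyperprior. The convergence theorem of Kim and Hospedales (2025) concerns a block-coordinate SGD iteration with decreasing steps (their Appendix B.1), and their generalisation bound concerns the exact variational optimum. Neither covers the cohort-wise solve in their Algorithm 1, and our results contradict neither.

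**Stochastic EM.** As $N\to\infty$, that algorithm becomes mini-batch EM with step size one, as in ordered-subsets EM (Hudson and Larkin, 1994). The guarantees of Cappé and Moulines (2009), Hoffman et al. (2013) and Dieuleveut et al. (2021) use small or decreasing steps. We know of no earlier characterisation of the subspace retained at step size one.

**Other forms of collapse.** A Gaussian refitted to its own samples collapses (Shumailov et al., 2024), and real data can prevent this (Bertrand et al., 2024; Turgeman and Tirer, 2026). In our setting all data are real. Sinha and Chatterjee (2026) study collapse in clustered FL caused by initialisation, whereas our results hold from every initialisation. Bocquet et al. (2017) prove that Kalman covariances collapse onto a subspace determined by the underlying dynamics.

**Borrowed ideas.** The bias factor $1-1/k$ is that of Neyman and Scott (1948). Lemma 1 is a Wishart integration by parts in the style of Haff (1979). Testing boundary invariant laws for invasion comes from stochastic ecology (Schreiber et al., 2011). The level $\omega$ also occurs in approximation theory, as the squared Kolmogorov $k$-width of an octahedron (Sofman, 1969), though we do not use this.

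### 2.2 Outline of Our Contributions

1. We identify the surviving subspace exactly, for every cohort size $k\ge2$, dimension and spectrum, once the local sample size is large (Theorem 1).
2. At every sample size we give explicit conditions for survival and collapse, the rate of collapse, and the exact threshold for total collapse (Theorem 2).
3. We derive a floor on the personalisation error that is independent of the local sample size, and show that a diagonal covariance avoids the competition that causes it (Corollaries 1 and 2).

## 3 FedHB under Partial Participation: General Framework

Clients have independent parameters $\theta_i\sim\mathcal N(\mu_*,\Sigma_*)$ in $\mathbb R^d$. Each holds $n$ observations from a linear model with known Gaussian noise and a common full-rank design. After a linear change of coordinates,

$$p(D_i|\theta)\propto e^{-\frac n2\|\theta-\hat\theta_i\|^2},\qquad \hat\theta_i|\theta_i\sim\mathcal N(\theta_i,I/n),\qquad \Sigma_*=\mathrm{diag}(\tau_1,\dots,\tau_d),$$

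where $\tau_1\ge\dots\ge\tau_d>0$. We write

$$a_j=\frac1{1+n\tau_j},\qquad A=\mathrm{diag}(a_1,\dots,a_d),$$

so that $a_1\le\dots\le a_d$.

FedHB takes $p(\theta_i|\phi)=\mathcal N(\mu,\Sigma)$, with a Normal-Inverse-Wishart (NIW) prior on $\phi=(\mu,\Sigma)$. Its hyperparameters $\mu_0,\Sigma_0,\lambda_0,\nu_0$ are arbitrary and fixed. We translate so that $\mu_0=0$.

### 3.1 From Variational Inference to a Matrix Recursion

The server holds $q(\phi)=\mathcal{NIW}(m_0,V_0,l_0,n_0)$. Let $m_t$ and $C_t$ be the values of $m_0$ and $V_0/n_0$ at round $t$, starting from any fixed $m_1$ and $C_1\succ0$. Cohorts $\mathcal I_t$ are independent uniform subsets of size $k\ge2$.

We study Algorithm 1 of Kim and Hospedales (2025) with both subproblems solved exactly, placing no restriction on the client factors $q_i$ or on $V_0$. The derivations are in Appendix A.1.

**Client update.** With $B_t=nC_t(I+nC_t)^{-1}$, client $i$ returns

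$$q_i=\mathcal N\big(m_t+B_t(\hat\theta_i-m_t),\ B_t/n\big).\tag{1}$$

**Server update.** Let $\bar\theta_t$ be the cohort average of the $\hat\theta_i$, and let $S_t=\frac nk\sum_{i\in\mathcal I_t}(\hat\theta_i-\bar\theta_t)(\hat\theta_i-\bar\theta_t)^\top$. Then

$$m_{t+1}=\tfrac{N}{N+\lambda_0}\big((I-B_t)m_t+B_t\bar\theta_t\big),\tag{2}$$

$$nC_{t+1}=\frac{N(B_t+B_tS_tB_t)+n\Sigma_0}{N+\nu_0}+\gamma_Nm_{t+1}m_{t+1}^\top,\qquad \gamma_N=\frac{n\lambda_0(N+\lambda_0)}{N(N+\nu_0)}.\tag{3}$$

By $N=\infty$ we mean the *population chain*, in which every round uses fresh clients and

$$nC_{t+1}=B_t+B_tS_tB_t.\tag{4}$$

**Interpretation.** The matrix $B_t$ is the weight a client gives to its own data. If $B_te_j=0$, every client copies coordinate $j$ of the global model. Replacing $S_t$ in (4) by its large-cohort limit $A^{-1}$ makes the truth $C=\Sigma_*$ a fixed point. The effects below are therefore due to cohort sampling.

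### 3.2 Formalisation of Survival and Collapse

Fix the data of an infinite sequence of clients, and run the algorithm on the first $N$. Let $\pi_{N,T}$ be the law of $B_t$, with $t$ uniform on $\{1,\dots,T\}$. A **long-run law** is any weak limit of $\pi_{N,T}$ as $N,T\to\infty$, at any relative speed and with $N=\infty$ allowed. Such limits exist because $\{0\preceq B\preceq I\}$ is compact.

- Direction $j$ **survives** if $e_j\in\mathrm{range}(B)$ almost surely under every long-run law.
- Direction $j$ **collapses** if $Be_j=0$ almost surely under every long-run law.

All statements hold for almost every data sequence.

## 4 Theoretical Analysis

### 4.1 The Water-Filling Law

If $d\le k$, set $\omega=0$. Otherwise let $\omega>0$ be the unique solution of

$$\sum_{j=1}^d\Big(1-\frac{\omega}{\tau_j}\Big)_+=k.\tag{5}$$

Let $r$ be the number of indices with $\tau_j>\omega$.

**Theorem 1 (Surviving subspace).** *There is $n_*$, depending only on $k$ and $\tau_1,\dots,\tau_r$, such that for all $n\ge n_*$, directions $1,\dots,r$ survive and directions $r+1,\dots,d$ collapse.*

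*Proof.* See Appendix B.2.

**Remark.** Equivalently, direction $s$ survives if and only if $\sum_{j<s}(1-\tau_s/\tau_j)<k$. Only ratios of variances enter. A direction with an arbitrarily large signal-to-noise ratio $n\tau_s$ is lost when enough other directions are stronger.

### 4.2 Bounds at Every Sample Size

Let $\delta_s=\sum_{j<s}(1-a_j/a_s)$, which measures the competition faced by direction $s$.

**Theorem 2 (Survival and collapse).** *The following hold for every $n$ and every $s\le d$.*

*(a) If $s<k$ and $\ \frac{k}{k-1}a_s+\frac{\delta_s}{k-s+\delta_s}<1$, then directions $1,\dots,s$ survive.*

*(b) If $\ \frac{k}{k-1}a_s+\frac{\delta_s}{k}>1$, then in the population chain $\mathbb E(B_t)_{jj}=\Theta(1/t)$ for all $j\ge s$. This condition holds whenever $\tau_s\le\omega$.*

*(c) All directions collapse if and only if $(k-1)n\tau_1\le1$.*

*Proof.* See Appendix B.3.

**Remark.** The conditions in (a) and (b) differ only in one denominator, and the two denominators are asymptotically equal when $s\ll k$. By (b), the population chain loses the directions below the water level at every sample size.

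### 4.3 Personalisation Error and the Diagonal Model

FedHB personalises to a new client by using the mode of $q(\phi)$ as its prior. Let $R_t$ be the mean squared error of the resulting posterior mean, for a new client drawn from the population with $n$ observations.

**Corollary 1 (Error floor).** *For every $n\ge n_*$,*

$$\liminf_{N,T\to\infty}\ \frac1T\sum_{t\le T}R_t\ \ge\ \sum_{j>r}\tau_j .$$

A client that ignores the federation and uses $\hat\theta_i$ has error $d/n$. Hence, whenever $r<d$, participating is eventually worse than training alone.

**Corollary 2 (Diagonal covariance).** *Keep the likelihood of Section 3, let $\Sigma_*\succ0$ be arbitrary, and restrict $V_0$ to be diagonal. Then coordinate $j$ survives if $(k-1)n(\Sigma_*)_{jj}>1$, and collapses otherwise.*

*Proofs.* See Appendix B.4.

**Remark.** Kim and Hospedales (2025) make $V_0$ diagonal to save computation. Corollary 2 gives a statistical reason to do so: with a small cohort, the richer variational family can lose directions that the poorer one keeps.

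## 5 Concrete Spectra

The table evaluates Theorem 1 for sufficiently large $d$. The entries follow from (5) and are not simulations.

| Spectrum | Number of surviving directions |
|---|---|
| $\tau_j=2^{-j}$ | $k+1$ |
| $\tau_j=1/j$ | $2k$ |
| $\tau_j=j^{-\alpha}$, $\alpha>0$ | $(1+1/\alpha)k+O_\alpha(1)$ |
| $p$ variances equal to $\tau$, the rest to $\tau'<\tau$ | $d$ if $p(1-\tau'/\tau)<k$, otherwise $p$ |

For instance, take $d=100$, $k=10$ and $\tau_j=1/j$. Then $\omega=1/21$ and twenty directions survive. The error floor is about $1.59$, or 31% of the total between-client variance.

## 6 Conclusion

Solving the FedHB server problem on each cohort truncates the learned prior to a principal subspace, which we have determined exactly for large local samples. The cohort size, usually treated as a systems parameter, thus limits what can be personalised.

Our analysis covers linear-Gaussian clients with exact local inference. It does not cover neural backbones or the fixed-variance dropout factors of the FedHB implementation. The constant $n_*$ is not explicit, and the exact threshold for $s\ge2$ at moderate $n$ remains open.

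---

# Appendix

**Table of Contents**

- A. Detailed Derivations: the updates (A.1); the reflected walk (A.2)
- B. Theorems and Proofs: invariant laws (B.1); Theorem 1 (B.2); Theorem 2 (B.3); the corollaries (B.4)

Matrix norms and inner products are Frobenius.

## A Detailed Derivations

### A.1 Client and Server Updates

The optimal client factor is proportional to $p(D_i|\theta)\exp\mathbb E_{q(\phi)}\log p(\theta|\phi)$. Since $\mathbb E_q\Sigma^{-1}=n_0V_0^{-1}$, this is proportional to $p(D_i|\theta)\,\mathcal N(\theta;m_t,C_t)$, which gives (1).

The server minimises $\mathrm{KL}(q(\phi)\|p(\phi))-\frac Nk\sum_{i\in\mathcal I_t}\mathbb E\log p(\theta_i|\phi)$. As in Appendix A.2 of Kim and Hospedales (2025), the part depending on $(m_0,V_0)$ is

$$\tfrac{n_0}2\mathrm{tr}\big(V_0^{-1}\Psi(m_0)\big)+\tfrac{N+\nu_0}2\log|V_0|,$$

where

$$\Psi(m)=\Sigma_0+\lambda_0mm^\top+\tfrac Nk\sum_{i\in\mathcal I_t}\mathbb E_{q_i}(\theta_i-m)(\theta_i-m)^\top .$$

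Completing the square gives (2). Then $V_0/n_0=\Psi(m_{t+1})/(N+\nu_0)$, which is (3). These formulas hold whether $l_0,n_0$ are fixed or optimised. If $V_0$ is restricted to be diagonal, $\Psi$ is replaced by its diagonal.

### A.2 The Population Chain as a Reflected Walk

In the population chain, $S=A^{-1/2}WW^\top A^{-1/2}/k$, where $W$ is a $d\times(k-1)$ standard Gaussian matrix independent of the current state. The next state is

$$B'=U(I+U)^{-1},\qquad U=B+BSB.$$

This is continuous in $(B,S)$, so it defines a Feller chain on $\{0\preceq B\preceq I\}$. It preserves the range of $B$. Define

$$Y=A^{-1/2}BA^{-1/2},\qquad G=(I_{k-1}+W^\top YW/k)^{-1},\qquad g=\mathrm{tr}\,G,$$

$$F=WGW^\top/k=A^{1/2}S(I+BS)^{-1}A^{1/2}.$$

Note that $Y\preceq I/a_1$, $\ 0\prec G\preceq I$ and $0\preceq F\preceq WW^\top/k$.

We have $Y'=\hat U(I+A\hat U)^{-1}$ with $\hat U=Y+YWW^\top Y/k$. Let $\mathcal V=\mathrm{range}(Y)$, let $X$ be the inverse of $Y$ on $\mathcal V$, and let a subscript $\mathcal V$ denote compression to $\mathcal V$. On $\mathcal V$, the inverse of $Y'$ is $\hat U^{-1}+A_{\mathcal V}$. The Woodbury identity gives $\hat U^{-1}=X-F_{\mathcal V}$. Therefore

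$$X'=X+A_{\mathcal V}-F_{\mathcal V},\qquad 0\preceq F_{\mathcal V}\preceq X.\tag{6}$$

The next lemma splits the mean of $F$ into an isotropic part and a reflection term $\Delta$.

**Lemma 1.** *Fix $B$ and let $\kappa=\kappa(B)=\mathbb Eg/k\in(0,1-1/k]$. Then $\mathbb EF=\kappa I-\Delta$, where $\Delta\succeq0$ has the same range as $Y$, and*

$$\mathrm{tr}\,\Delta=k\kappa-\tfrac1k\mathbb E\big[g^2+\mathrm{tr}\,G^2\big].\tag{7}$$

*In particular,*

$$\max\Big\{k\kappa-\tfrac2k\mathbb Eg^2,\ \tfrac1k\mathbb E[g(k-1-g)]\Big\}\ \le\ \mathrm{tr}\,\Delta\ \le\ k\kappa-\tfrac{k^2}{k-1}\kappa^2.\tag{8}$$

*If $B\succ0$, then also $\mathrm{tr}(X\Delta)\le d$.*

*Proof.* By rotational invariance of $W$, we may take $Y=\mathrm{diag}(y_j)$. Let $w_j$ be the rows of $W$, so that $G^{-1}=I+\frac1k\sum_jy_jw_jw_j^\top$. Changing the sign of one row shows that $\mathbb EF$ is diagonal. Gaussian integration by parts gives

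$$\mathbb E[w_j^\top Gw_j]=\mathbb E\,\mathrm{div}_{w_j}(Gw_j)=\mathbb Eg-\tfrac{y_j}k\mathbb E\big[g\,w_j^\top Gw_j+w_j^\top G^2w_j\big].$$

Hence

$$\Delta_{jj}=\tfrac{y_j}{k^2}\,\mathbb E\big[g\,w_j^\top Gw_j+w_j^\top G^2w_j\big],$$

which is positive exactly when $y_j>0$. Summing over $j$ and using $\frac1k\sum_j y_jw_jw_j^\top=G^{-1}-I$ gives

$$k\,\mathrm{tr}\,\Delta=\mathbb E\big[g(k-1-g)+g-\mathrm{tr}\,G^2\big].$$

This is (7). The bounds (8) follow from $g^2/(k-1)\le\mathrm{tr}\,G^2\le\min(g^2,g)$ and Jensen's inequality. Finally, $\Delta_{jj}/y_j\le\mathbb E\|w_j\|^2/k\le1$. ∎

We will also use the increasing functions

$$h_s(x)=\sum_{j<s}\Big(1-\frac{a_j}x\Big)+\frac{k^2}{k-1}x-k,\qquad x>0.$$

Suppose $r<d$, and put $a_*=1/(1+n\omega)\le a_{r+1}$. For $j\le r$,

$$1-a_j/a_*=(1-\omega/\tau_j)(1-a_j)\ge(1-\omega/\tau_j)(1-a_*).$$

Summing and using (5), we obtain, for every $n$,

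$$h_{r+1}(a_*)\ \ge\ \Big(\frac{k^2}{k-1}-k\Big)a_*\ >\ 0.\tag{9}$$

## B Theorems and Proofs

### B.1 Invariant Laws

Call an invariant law of the population chain *pure* if $\mathcal V$ is almost surely constant under it. Since $\mathcal V$ is conserved, conditioning on $\mathcal V$ writes every invariant law as a mixture of pure ones.

For a pure law, let $\ell=\dim\mathcal V$, let $\Pi$ be the orthogonal projector onto $\mathcal V$, and let bars denote stationary means.

**Lemma 2.** *Every pure law satisfies*

$$\bar\Delta=\Pi(\bar\kappa I-A)\Pi,\qquad \bar F=\Pi A\Pi+\bar\kappa(I-\Pi),\qquad \mathrm{tr}\,\bar\Delta\le\sum_{j\le\ell}(\bar\kappa-a_j).$$

*Moreover, $v^\top Av<\bar\kappa$ for every unit vector $v\in\mathcal V$. In particular, $\bar\kappa\le a_s$ implies $\ell<s$.*

*Proof.* In stationarity, $X$ and $X'$ have the same law, and $X'-X$ is integrable by (6). Clipping each entry at $\pm M$ and letting $M\to\infty$ shows, by dominated convergence, that $\mathbb E(X'-X)=0$. Thus $\bar F_{\mathcal V}=A_{\mathcal V}$.

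By Lemma 1, $\bar\Delta$ has range $\mathcal V$. This gives both identities and the strict inequality. The other claims follow from $\mathrm{tr}\,A_{\mathcal V}\ge\sum_{j\le\ell}a_j$ and $\lambda_{\max}(A_{\mathcal V})\ge a_\ell$. ∎

Invariant laws can live on the wrong subspace, as the point mass at $B=0$ shows. Long-run laws obey an additional constraint.

**Lemma 3.** *Every long-run law $\pi$ is invariant for the population chain, and satisfies $\mathbb E_\pi F\preceq A$.*

*Proof.* We treat finite $N$. For $N=\infty$ the same argument applies without the correction terms.

Given the data, the $S_t$ are i.i.d., and $S_t$ is independent of $(m_t,C_t)$. Apply the strong law for U-statistics (Hoeffding, 1961) to a countable convergence-determining family of bounded functions. It shows that, for almost every data sequence, the law of $S_t$ converges to the population law as $N\to\infty$. Also $\mathbb E\|\bar\theta_t\|^2\le\frac1N\sum_i\|\hat\theta_i\|^2\le K$, for some $K$ independent of $N$.

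*Invariance.* Convexity of the square, applied to (2) in an eigenbasis of $B_t$, gives

$$\|m_{t+1}\|^2\le\|m_t\|^2-m_t^\top B_tm_t+\|\bar\theta_t\|^2.$$

Put $u_t=\gamma_N\|m_t\|^2$. For $t\ge2$ we have $nC_t\succeq\gamma_Nm_tm_t^\top$. Since $U\mapsto U(I+U)^{-1}$ is operator monotone, it follows that $m_t^\top B_tm_t\ge\gamma_N^{-1}u_t^2/(1+u_t)$. Summing over $t$,

$$\frac1T\sum_{t=2}^{T+1}\mathbb E\frac{u_t^2}{1+u_t}\le\gamma_N\Big(K+\frac{\|m_1\|^2+K}{T}\Big)\longrightarrow0.$$

So for uniform $t$, the difference between (3) and (4) tends to zero in probability. Along the subsequence defining $\pi$, the triple $(B_t,S_t,B_{t+1})$ therefore converges in law to $(B,S,B')$, with $B\sim\pi$ independent of $S$. The laws of $B_t$ and $B_{t+1}$ differ by at most $1/T$ in total variation. Hence $\pi$ is invariant.

*The constraint.* Let $\psi=n\lambda_{\min}(\Sigma_0)$ and

$$\Lambda=(B_t+B_tS_tB_t)^{-1}=B_t^{-1}-S_t(I+B_tS_t)^{-1}.$$

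By (3),

$$(nC_{t+1})^{-1}\preceq(N+\nu_0)(N\Lambda^{-1}+\psi I)^{-1}\preceq\Lambda+\frac{\nu_0^2}{4\psi N}I.$$

The last step uses $\frac{(N+\nu_0)\lambda}{N+\psi\lambda}-\lambda=\frac{\lambda(\nu_0-\psi\lambda)}{N+\psi\lambda}$ for each eigenvalue $\lambda$ of $\Lambda$. Since $B_{t+1}^{-1}=I+(nC_{t+1})^{-1}$, telescoping yields

$$\frac1T\sum_{t\le T}S_t(I+B_tS_t)^{-1}\preceq\Big(1+\frac{\nu_0^2}{4\psi N}\Big)I+\frac{B_1^{-1}}T.$$

The summand is positive semidefinite and continuous in $(B_t,S_t)$. Fatou's lemma for weak convergence gives $\mathbb E_\pi[S(I+BS)^{-1}]\preceq I$. Conjugating by $A^{1/2}$ completes the proof. ∎

**Lemma 4.** *If every pure law has $\bar\kappa>a_s$, then directions $1,\dots,s$ survive.*

*Proof.* The invariant laws form a nonempty compact set, and $\kappa$ is continuous. So the mean of $\kappa$ attains a minimum $\kappa_0$ over this set, and the hypothesis gives $\kappa_0>a_s$.

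Let $E=\kappa_0I-A$, with positive part $E_+$. By Lemma 2, every pure law satisfies

$$\bar F-A\ \succeq\ E-\Pi E\Pi\ \succeq\ E-\Pi E_+\Pi.$$

Taking the inner product with $E_+\succeq0$ gives

$$\langle E_+,\bar F-A\rangle\ \ge\ \|E_+\|^2-\|\Pi E_+\Pi\|^2\ =\ \|E_+-\Pi E_+\Pi\|^2.$$

Average this over the pure components of a long-run law. By Lemma 3, the left side averages to at most zero. Hence $E_+=\Pi E_+\Pi$ for almost every component, so $e_1,\dots,e_s\in\mathcal V$. Finally, $\mathrm{range}(B)=A^{1/2}\mathcal V$ and $A$ is diagonal. ∎

### B.2 The Water-Filling Law

The main step is to show that, when $n$ is large, the reflection uses almost all of the budget $k\kappa$ in (7).

**Lemma 5.** *There is $n_*=n_*(k,\tau_1,\dots,\tau_r)$ such that, for $n\ge n_*$, every pure law has $\bar\kappa>a_r$.*

*Proof.* Suppose a pure law has $\bar\kappa\le a_r$. By Lemma 2, $\ell<r$ and $A_{\mathcal V}\preceq a_rI$. Put

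$$b=(k+1)a_r,\qquad \rho=\tau_1/\tau_r\ge a_r/a_1 .$$

Let $x_1\le\dots\le x_\ell$ be the eigenvalues of $X$, and set $x_{k+1}=\infty$ if $\ell\le k$. All of them are at least $a_1$. Constants $K_1,K_2,\dots$ depend only on $k,r,\rho$.

We use one standard fact. If $Z$ is a $p\times q$ standard Gaussian matrix with $p\ge q$, then each diagonal entry of $(Z^\top Z)^{-1}$ has law $1/\chi^2_{p-q+1}$.

*Step 1: $\kappa$ is large when $x_{k+1}$ is large.* Let $W_1,W_2$ be independent standard Gaussian matrices with $k-1$ columns, and with $k$ and $r$ rows respectively. Working in an eigenbasis of $Y$, and adding rows if necessary, we get

$$\kappa=\mathbb E\,\mathrm{tr}(kI+W^\top YW)^{-1}\ \ge\ a_1\,\mathbb E\,\mathrm{tr}\Big(ka_1I+W_1^\top W_1+\frac{a_1}{x_{k+1}}W_2^\top W_2\Big)^{-1}.$$

Since $\mathbb E[1/\chi_2^2]=\infty$, monotone convergence provides $\eta=\eta(k,r,\rho)>0$ with

$$\mathbb E\,\mathrm{tr}\big(k\eta I+W_1^\top W_1+\eta W_2^\top W_2\big)^{-1}\ge4(k+1)\rho .$$

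Take $n$ large enough that $a_1\le\eta$. Then

$$x_{k+1}\ge a_1/\eta\quad\Longrightarrow\quad\kappa\ge4b.\tag{10}$$

If $\ell\le k$, this contradicts $\bar\kappa\le a_r$. So $\ell\ge k+1$.

*Step 2: a drift bound.* Let $L=x_1+\dots+x_{k+1}$, and let $Q$ project onto corresponding eigenvectors of $X$. The sum of the $k+1$ smallest eigenvalues of $X'$ is at most $\mathrm{tr}(QX')$. So (6) gives

$$L'\le L+b-f,\qquad f=\mathrm{tr}(QF)\in[0,L].$$

By Lemma 1,

$$\mathbb E[f|B]\ge(k+1)\kappa-\mathrm{tr}\,\Delta\ge\kappa.$$

Using $(y-f)^3\le y^3-fy^2$ for $0\le f\le y$, we obtain

$$\mathbb E[L'^3|B]\le(L+b)^3-\kappa(L+b)^2\le L^3+(3b-\kappa)(L+b)^2.$$

If $L\ge b/\eta$, then $x_{k+1}\ge a_1/\eta$, and (10) applies. Otherwise $L+b\le(1+1/\eta)b$. In both cases,

$$\mathbb E[L'^3|B]\le L^3-bL^2+K_1b^3,\qquad K_1=4(1+1/\eta)^2.$$

Telescoping gives $\limsup_T\frac1T\sum_{t\le T}\mathbb EL_t^2\le K_1b^2$ from every starting point with range $\mathcal V$. The same bound holds for $\min(L_t^2,M)$. Integrate it over the invariant law by the reverse Fatou lemma, and let $M\to\infty$. This gives $\mathbb EL^2\le K_1b^2$ in stationarity.

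*Step 3: the quadratic term in (8) is negligible.* The $k+1$ largest eigenvalues of $Y$ are at least $1/L$. Hence

$$g\le kL\,\mathrm{tr}(W_3^\top W_3)^{-1},$$

where $W_3$ is a $(k+1)\times(k-1)$ standard Gaussian matrix independent of $B$. The variable $1/\chi^2_3$ has a finite moment of order $4/3$. Since $g\le k$, in stationarity

$$\mathbb Eg^2\le k^{2/3}\,\mathbb Eg^{4/3}\le K_2\,\mathbb EL^{4/3}\le K_3a_r^{4/3}.$$

*Step 4: trace balance.* By (8) and Lemma 2,

$$k\bar\kappa-K_3a_r^{4/3}\le\sum_{j\le\ell}(\bar\kappa-a_j).$$

Since $\ell>k$ and $\bar\kappa\le a_r$, this implies

$$\sum_{j\le\ell}\frac{a_j}{a_r}\le\ell-k+K_3a_r^{1/3}.$$

For $j\le\ell$ we have $a_j/a_r\ge\tau_r/\tau_j$. By (5), $\ell-k\le\omega\sum_{j\le\ell}1/\tau_j$. Therefore

$$\frac{\tau_r-\omega}{\tau_1}\le(\tau_r-\omega)\sum_{j\le\ell}\frac1{\tau_j}\le K_3a_r^{1/3}.$$

The left side is a positive constant, while $a_r\to0$ as $n\to\infty$. This is a contradiction for large $n$. ∎

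**Proof of Theorem 1.** By Lemmas 4 and 5, directions $1,\dots,r$ survive. Thus almost every pure component of a long-run law has $e_1,\dots,e_r\in\mathcal V$.

Suppose such a $\mathcal V$ is strictly larger than their span. It then contains a unit vector orthogonal to $e_1,\dots,e_r$, so Lemma 2 gives $\bar\kappa>a_{r+1}\ge a_*$. On the other hand, Lemma 2, (8) and Jensen's inequality give

$$\sum_{j\le r}(\bar\kappa-a_j)=\sum_{j\le r}\bar\Delta_{jj}\le\mathrm{tr}\,\bar\Delta\le k\bar\kappa-\frac{k^2}{k-1}\bar\kappa^2.$$

This says $h_{r+1}(\bar\kappa)\le0$, contradicting (9). Hence $\mathrm{range}(B)=\mathrm{span}(e_1,\dots,e_r)$ almost surely. ∎

### B.3 Bounds at Every Sample Size

**Proof of Theorem 2(a).** Suppose a pure law has $\bar\kappa\le a_s$. Then $\ell<s$, so $G$ has at least $k-s$ eigenvalues equal to one, and $g\ge k-s$. By (8) and Lemma 2,

$$(k-s)\Big(\frac{k-1}k-a_s\Big)\le\mathrm{tr}\,\bar\Delta\le a_s\delta_s.$$

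This is the negation of the hypothesis. So every pure law has $\bar\kappa>a_s$, and Lemma 4 applies. ∎

**Proof of Theorem 2(b).** The hypothesis is $h_s(a_s)>0$. If $\tau_s\le\omega$, it follows from (9), because $h_s(a_s)\ge h_{r+1}(a_s)\ge h_{r+1}(a_*)$.

Here $\mathcal V=\mathbb R^d$ at all times. Let $\hat\kappa_t=\frac1t\sum_{u\le t}\kappa_u$. By (6) and Lemma 1,

$$X_{t+1}=X_1+t(A-\hat\kappa_tI)+\sum_{u\le t}\Delta_u+M_t,\tag{11}$$

where $M_t=\sum_{u\le t}(\mathbb E[F_u|B_u]-F_u)$ is a martingale with $\mathbb E\|M_t\|^2=O(t)$.

*Diagonal entries.* The first $s-1$ diagonal entries of (11) have a nonnegative sum. With (8) and Jensen's inequality, this gives

$$t\,\hat\kappa_t\,h_s(\hat\kappa_t)\le\mathrm{tr}\,X_1+\sqrt d\,\|M_t\|.$$

Choose $x_0\in(0,a_s)$ with $h_s(x_0)>0$. Fix $\varepsilon>0$ with

$$2\varepsilon\le a_s-x_0,\qquad \sqrt d\,\varepsilon<x_0h_s(x_0).$$

The event $\mathcal E_t=\{\|M_t\|\le\varepsilon t\}$ has probability $1-O(1/t)$ by Chebyshev's inequality. On this event, for large $t$, we have $\hat\kappa_t\le x_0$. Then (11) gives $(X_{t+1})_{jj}\ge\varepsilon t$ for all $j\ge s$.

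*Off-diagonal entries.* Let $O_t$ be the off-diagonal part of $X_t$. By Lemma 1, $\langle O_t,\Delta_t\rangle\le\mathrm{tr}(X_t\Delta_t)\le d$. Since $A-\kappa_tI$ is diagonal,

$$\mathbb E\big[\|O_{t+1}\|^2\,\big|\,B_t\big]\le\|O_t\|^2+2d+\mathbb E\|WW^\top/k\|^2.$$

Hence $\mathbb E\|O_t\|^2=O(t)$.

*Inversion.* Write $e_j=(Xe_j-Oe_j)/X_{jj}$. Since $Y=X^{-1}\preceq I/a_1$,

$$Y_{jj}\le\frac2{X_{jj}}+\frac{2\|O\|^2}{a_1X_{jj}^2}.$$

Use this and $B_{jj}=a_jY_{jj}$ on $\mathcal E_t$, and use $B_{jj}\le1$ on its complement. This gives $\mathbb E(B_{t+1})_{jj}=O(1/t)$. The matching lower bound follows from $B_{t+1}^{-1}\preceq B_1^{-1}+tI$. ∎

**Proof of Theorem 2(c).** The inequality $(k-1)n\tau_1>1$ is equivalent to $a_1<1-1/k$. In that case, (a) with $s=1$ shows that direction 1 survives.

Otherwise, a pure law with $\ell\ge1$ would satisfy $a_1<\bar\kappa\le1-1/k$ by Lemma 2, which is impossible. So the only invariant law is the point mass at zero, and Lemma 3 finishes the proof. ∎

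### B.4 The Corollaries

**Proof of Corollary 1.** The modal covariance of $q(\phi)$ is a scalar multiple of $C_t$, with factor at most one. So the personalised mean is $m_t+\tilde B(\hat\theta-m_t)$, where $0\preceq\tilde B\preceq B_t$. Its error is

$$(I-\tilde B)(m_t-\theta)+\tilde B(\hat\theta-\theta),$$

and the second term is centred and independent of the first, given the training history. The conditional mean squared error is therefore at least

$$\sum_j\tau_j\|(I-\tilde B)e_j\|^2\ \ge\ \sum_{j>r}\tau_j\big(1-(B_t)_{jj}\big)^2.$$

Average over $t$ and apply Theorem 1. ∎

**Proof of Corollary 2.** By Appendix A.1, $B_t$ remains diagonal. Coordinate $j$ then obeys (2) and (3) in dimension one, with $\tau_1=(\Sigma_*)_{jj}$. Apply Theorem 2(a) with $s=1$, and Theorem 2(c). ∎

## References

- Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.
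- M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien and C. K. R. T. Jones. Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. *SIAM/ASA J. Uncertainty Quantification*, 2017.
- O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *JRSS B*, 2009.
- A. Dieuleveut, G. Fort, E. Moulines and G. Robin. Federated expectation maximization with heterogeneity mitigation and variance reduction. arXiv:2111.02083, 2021.
- L. R. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Analysis*, 1979.
- W. Hoeffding. The strong law of large numbers for U-statistics. University of North Carolina technical report, 1961.
- M. Hoffman, D. Blei, C. Wang and J. Paisley. Stochastic variational inference. *JMLR*, 2013.
- H. M. Hudson and R. S. Larkin. Accelerated image reconstruction using ordered subsets of projection data. *IEEE Trans. Medical Imaging*, 1994.
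- M. Kim and T. Hospedales. FedHB: Hierarchical Bayesian federated learning. *JMLR* 26, 2025. arXiv:2305.04979.
- N. Kotelevskii, M. Vono, E. Moulines and A. Durmus. FedPop: A Bayesian approach for personalised federated learning. *NeurIPS*, 2022.
- C. Louizos, M. Reisser, J. Soriaga and M. Welling. An expectation-maximization perspective on federated learning. arXiv:2111.10192, 2021.
- J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- K. Ozkara, B. Huang, R. Zhou and S. Diggavi. ADEPT: Hierarchical Bayes approach to personalized federated unsupervised learning. arXiv:2402.12537, 2024.
- S. Schreiber, M. Benaïm and K. Atchadé. Persistence in fluctuating environments. *J. Mathematical Biology*, 2011.
- I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson and Y. Gal. AI models collapse when trained on recursively generated data. *Nature*, 2024.
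- P. Sinha and S. Chatterjee. The dynamics of collapse and recovery in clustered federated learning. arXiv:2610.28565, 2026.
- L. B. Sofman. Diameters of octahedra. *Mathematical Notes* 5, 1969.
- R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.
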